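# Near-Minimax Sparse Linear Regression in Polynomial Time without Compatibility Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for graph-based sparse regression assume that no edge of the predictor graph leaves the active set and that the design satisfies a compatibility condition. We weaken the first assumption and remove the second. We assume only that the largest canonical correlation between active and inactive predictors is at most $\rho<1$, and we allow arbitrary collinearity inside both sets. For every fixed $\rho$, we construct a polynomial-time estimator with prediction error $\sigma^2 s\,e^{O(\sqrt{\log s})}\log p/n$. This is the minimax rate up to a factor $s^{o(1)}$, uniformly over all condition numbers. The estimator uses a chain of latent decomposition norms built from Hadamard products with the precision matrix. We also treat Gaussian designs with $p\gg n$ and unknown covariance. A second estimator learns a predictor graph by semidefinite programming and attains error $\sigma^2s^{1+o(1)}\log p/n$ once $n\ge s^{O(\sqrt{\log s})}\log p$. It needs neither the noise level nor any assumption on the noise distribution.

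*Keywords:* Sparse linear regression, graphical structure among predictors, canonical correlation, minimax rate, square-root loss.

## 1 Introduction

Consider the linear model $y=X\beta^*+\xi$, where $X\in\mathbb R^{n\times p}$ and $\beta^*$ has at most $s$ nonzero entries. Under Gaussian noise of level $\sigma$, best subset selection has prediction error of order at most $\sigma^2s\log(ep/s)/n$ on every design. This rate is already minimax for orthogonal designs (Raskutti et al., 2011). The lasso and the square-root lasso can be computed efficiently, but their bounds are divided by a restricted eigenvalue or compatibility constant (Bickel et al., 2009; Belloni et al., 2011). A single near-collinearity can make this constant arbitrarily small. Under complexity assumptions, some dependence on conditioning is unavoidable for efficient methods with sparse output (Zhang et al., 2014; Lin et al., 2026).

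Graph-based methods aim to benefit from dependence among predictors. Yu and Liu (2016) applied the latent group norm of Obozinski et al. (2011) to the neighborhoods in the graph of the precision matrix. Li et al. (2024) combined that norm with the square-root loss, so that tuning does not involve $\sigma$. Their finite sample bounds take the graph as known. They also assume that every neighbor of an active predictor is active (their Assumption 2.2) and that a compatibility condition holds (their Assumption 2.3). The bounds therefore deteriorate under the strong correlation that motivates the method.

The neighborhood assumption says that active and inactive predictors are uncorrelated. We show that a much weaker form of it is enough, by itself, for near-minimax prediction in polynomial time. Suppose that the canonical correlation between the two sets is at most $\rho$, and put $\kappa=(1+\rho)/(1-\rho)$. For every full-rank design and every integer $1\le r\le p$, we obtain

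$$\frac{\|X(\hat\beta-\beta^*)\|_2^2}{n}\le C(10\kappa^2)^{r+1}\,\frac{\sigma^2s^{1+1/r}\log p}{n}.$$

Optimizing over $r$ gives the minimax rate up to $s^{o(1)}$ whenever $1/(1-\rho)=s^{o(1)}$. For fixed $\rho$ we reach the same conclusion when $p\gg n$ and the covariance, the graph and the noise distribution are all unknown.

Two earlier works are especially close. Bühlmann et al. (2013) cluster predictors by canonical correlation and then apply a standardized group lasso. Their compatibility bound needs between-cluster correlations of order one over the number of active clusters. Buhai (2025) uses an angle condition to remove the effect of collinearity among inactive columns. His lasso bound retains the smallest eigenvalue of the active Gram matrix.

Other efficient methods for ill-conditioned designs assume small treewidth, few outlying eigenvalues or few latent factors (Kelner et al., 2021, 2023, 2024), or a random support (Chandrasekaran et al., 2025). Our condition implies none of these. To our knowledge, no polynomial-time estimator was known to come within $s^{o(1)}$ of the minimax rate on this class for any fixed $\rho>0$.

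Several of our tools have known origins. The first estimator uses coordinatewise multipliers as in the garrote (Breiman, 1995), a nuclear norm related to the trace lasso (Grave et al., 2011), and parallel sums (Anderson and Duffin, 1969). The second uses semidefinite triangle inequalities (Arora et al., 2009), a scaling in the spirit of Forster (2002), and entropy increments of random walks (Benjamini et al., 2015). It leaves selected variables unpenalized, as in iterative support detection (Wang and Yin, 2010).

**Organization:** Section 2 states the results, Section 3 describes the estimators, and Section 4 concludes. The Appendix contains the proofs.

**Notation:** Throughout, $2\le s\le p$, and $C$ denotes absolute constants that may change from line to line. We write $\circ$ for the entrywise product, $\|x\|_A^2=x^\top Ax$, $D_f=\operatorname{diag}(f)$ and $x_T=1_T\circ x$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix $\Sigma\succ0$ is $X^\top X/n$ for a fixed design and the row covariance for a random design. We put $\Omega=\Sigma^{-1}$, $\ell=\log(10\kappa^2)$ and $\bar\sigma^2=\|\xi\|_2^2/n$. For symmetric matrices,

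$$\langle A,B\rangle_S=1_S^\top(A\circ B)1_S=\operatorname{tr}(A_{SS}B_{SS}).$$

## 2 Theoretical results

### 2.1 The canonical correlation condition

**Assumption 2.1.** There is a set $S\supseteq\operatorname{supp}(\beta^*)$ with $|S|\le s$ such that

$$|u_S^\top\Sigma u_{S^c}|\le\rho\,\|u_S\|_\Sigma\|u_{S^c}\|_\Sigma\qquad\text{for all }u\in\mathbb R^p.$$

The estimators are given the upper bounds $s$ and $\rho<1$, but not $S$. Let $\chi=\operatorname{diag}(1_S-1_{S^c})$, and call $A\succ0$ *admissible* if $\chi A\chi\preceq\kappa A$.

**Lemma 2.1.**

(a) The inequality in Assumption 2.1 holds if and only if $\Sigma$ is admissible.

(b) Sums, positive multiples and inverses of admissible matrices are admissible. If $A$ is admissible and $B\succ0$ is arbitrary, then $A\circ B$ is admissible.

(c) If $A$ is admissible, then $\|x_S\|_A^2\le\kappa\|x\|_A^2$ and $\|x_{S^c}\|_A^2\le\kappa\|x\|_A^2$ for all $x$. Moreover, $\langle A,A^{-1}\rangle_S\le\kappa s$.

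**Remark 2.1.** Assumption 2.1 places no restriction on $\Sigma_{SS}$ or $\Sigma_{S^cS^c}$. To read it on the graph, let $\Omega_0$ be $\Omega$ with the entries between $S$ and $S^c$ set to zero. By Lemma 2.1, the assumption says that $-\rho\Omega_0\preceq\Omega-\Omega_0\preceq\rho\Omega_0$. Any number of edges may therefore leave the active set. The neighborhood assumption of Li et al. (2024) corresponds to $\rho=0$.

### 2.2 Finite sample bounds for known $\Sigma$

**Theorem 2.1.** Let Assumption 2.1 hold. Suppose we observe $b=\beta^*+\gamma$, where $\gamma$ is centered Gaussian with covariance at most $\nu^2\Omega$, and $\nu$ and $\Sigma$ are known. For each integer $1\le r\le p$, Algorithm 1 runs in polynomial time and, with probability at least $1-1/p$,

$$\|\hat\beta-\beta^*\|_\Sigma^2\le C(10\kappa^2)^{r+1}s^{1+1/r}\nu^2\log p.$$

For $r=\lceil\sqrt{\log s/\ell}\,\rceil$, the bound is at most $CLs\nu^2\log p$, where

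$$L=\kappa^4\exp\big(2\sqrt{\ell\log s}\big).$$

**Corollary 2.1.** Let Assumption 2.1 hold. In each case below, a polynomial-time estimator that is not given the noise level satisfies the stated bound with probability at least $1-C/p$.

(a) If $X$ is fixed with rank $p$, $n\ge p+C\log p$ and $\xi\sim N(0,\sigma^2I)$, then

$$\|X(\hat\beta-\beta^*)\|_2^2/n\le CL\,\sigma^2s\log p/n.$$

(b) If the rows of $X$ are independent $N(0,\Sigma)$ with $\Sigma$ known, $\xi$ is independent of $X$, and $n\ge C\log p$, then

$$\|\hat\beta-\beta^*\|_\Sigma^2\le CL\,(\bar\sigma^2+\|\beta^*\|_\Sigma^2)\,s\log p/n.$$

**Remark 2.2.** The class contains $\Sigma=I$, and $\log p\le(1+\log s)\log(ep/s)$. Hence (a) is minimax up to $s^{o(1)}$ whenever $\kappa=s^{o(1)}$. Its bound involves no eigenvalue of $\Sigma$ and no norm of $\beta^*$. At bounded signal-to-noise ratio, (b) shows that $s^{1+o(1)}\log p$ observations suffice for accurate prediction.

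### 2.3 Finite sample bounds for an unknown predictor graph

When $p\gg n$ and $\Sigma$ is unknown, the matrix $\Omega$ is unavailable. We first find groups of predictors that must lie on the same side of $S$.

Let $\Gamma\succ0$ have its indices partitioned into blocks. For a matrix $F$ indexed by blocks, let $\Gamma\circ F$ multiply block $(a,b)$ of $\Gamma$ by $F_{ab}$. Define $\mathcal F(\Gamma)$ as the set of $F\succeq0$ such that, for all blocks $a,b,c$,

$$F_{aa}=1,\quad|F_{ab}-F_{ac}|\le1-F_{bc},\quad\Gamma\circ F\preceq3\kappa\Gamma,\quad\Gamma^{-1}\circ F\preceq3\kappa\Gamma^{-1}.\tag{1}$$

This is a convex relaxation of the set of cuts with bounded canonical correlation. The next result says that severe collinearity forces two blocks that no relaxed cut can separate.

**Theorem 2.2.** Let $\Gamma$ have dimension at most $s$ and identity diagonal blocks. Suppose that for every pair $a\ne b$, some $F\in\mathcal F(\Gamma)$ has $F_{ab}\le0$. Then $\Gamma\succeq I/N_0$, where

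$$N_0=(256s)^{9\ell\sqrt{\lceil80\log s\rceil}}\le\exp(C\ell\log^{3/2}s).$$

**Theorem 2.3.** Let Assumption 2.1 hold. Suppose the rows of $X$ are independent $N(0,\Sigma)$ with $\Sigma$ unknown, and $\xi$ is any vector independent of $X$. If

$$n\ge\exp(C\ell\log^{3/2}s)\log p,$$

then Algorithm 2 runs in polynomial time and, with probability at least $1-C/p$,

$$\|\hat\beta-\beta^*\|_\Sigma^2\le\exp(C\ell\log^{3/4}s)\,\frac{\bar\sigma^2s\log p}{n}.$$

**Remark 2.3.** The bound uses the realized noise energy, so the errors may be dependent or have infinite variance. A sample size well above $s\log p$ is probably necessary here. Kelner et al. (2024) and Buhai et al. (2024) give low-degree evidence that efficient methods need about $s^2$ observations when $\Sigma$ is unknown. Their instances have $\rho=0$.

## 3 Computation

Both estimators use linear algebra and polynomially many convex programs of polynomial size. We analyze exact solutions. The arguments tolerate constant-factor slack in the constraints, so approximate solutions change only numerical constants. If a step is infeasible or undefined, the algorithm returns zero.

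### 3.1 Known $\Sigma$

Put

$$g=10\kappa^2(18\kappa^2s)^{1/r},\qquad d_k=\kappa sg^{-k},\qquad\theta_k=\tfrac12g^{-k-1}.$$

Starting from $A_0=\Sigma$, define for $0\le k<r$

$$G_k=(A_k\circ\Omega)^{-1},\qquad W_k=\Sigma+A_k\circ G_k,\qquad A_{k+1}=\big(A_k^{-1}+(\theta_kW_k)^{-1}\big)^{-1}.\tag{2}$$

It is convenient to set $A_{r+1}=\Sigma$. For $k<r$, define

$$\|x\|_{(k)}=\inf\Big\{\sum_j\|f_j\|_{A_k\circ\Omega}\|c_j\|_{W_k}:\ x=\sum_jf_j\circ c_j\Big\}.\tag{3}$$

This is a latent decomposition norm in which the vectors $f_j$ play the role of neighborhoods. By the singular value decomposition, it equals the minimum of $\|W_k^{1/2}ZG_k^{-1/2}\|_*$ over matrices $Z$ with diagonal $x$. It is therefore semidefinite representable.

Given an estimate $v$ and a radius $R$, a *level-$k$ multiplier* is any solution $f$ of the convex constraints

$$\|f\|_{A_k\circ\Omega}^2\le d_k,\qquad\|A_k^{1/2}D_fA_k^{-1/2}\|\le\sqrt\kappa,\qquad\|v-f\circ v\|_{A_{k+1}}\le\sqrt\kappa R.\tag{4}$$

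The algorithm first obtains an accurate estimate in the weakest norm $\|\cdot\|_{A_r}$. It then strengthens the norm one level at a time.

> **Algorithm 1**
>
> **Step 0:** Set $v=b$ and $R^2=16\nu^2p$. Repeat Steps 1 and 2 a total of $\lceil\log_2p\rceil$ times, then return $\hat\beta=v$.
>
> **Step 1:** Find a level-$r$ multiplier $f$. Replace $v$ by $f\circ v$ and $R^2$ by $9\kappa d_rR^2$.
>
> **Step 2:** For $k=r-1,\dots,0$, find a level-$k$ multiplier $f$ and replace $v$ by
> $$\arg\min_x\big\{\|x-b\|_{A_k}:\ \|x-f\circ v\|_{(k)}\le3\kappa\sqrt{2sg}\,R\big\}.$$
> After each such update, replace $R^2$ by $10\kappa^2R^2+1152\,sg\nu^2\log p$.

### 3.2 Unknown $\Sigma$

In this subsection and in Appendix A.5, the parameters are

$$\eta=\frac1{6\kappa N_0},\quad N=\frac{6\kappa s}{\eta},\quad\zeta=\frac1{3N^4},\quad g=\exp(\ell\log^{3/4}s),\quad\lambda_k=\frac{g^k}{N^4}.$$

Let $r$ be the first index with $\lambda_r\ge2s$, so that $r\le C\log^{3/4}s$. Split the sample into four equal parts, and split the fourth into $r+1$ batches of size $n'$. We ignore rounding of sample sizes.

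The screening step needs approximate coordinates of a population ridge estimator that leaves a set $U$ unpenalized. They come from the following subroutine, in which

$$Q(u,v)=u^\top\Sigma v+\lambda u_{U^c}^\top v_{U^c}.$$

**Subroutine Filters$(U,\lambda)$.** Start with vectors $a_i=0$ for $i\notin U$. Perform $\lceil512s^3/\zeta^2\rceil$ rounds as follows.

1. Let $\mathcal D$ consist of the coordinate vectors and the current $a_i$. Form the empirical version $\hat Q$ of $Q$ from a fresh batch of the third part of the sample. That part is divided equally among all rounds of all $r$ calls.
2. Let $I$ be the set of $i\notin U$ such that $|\hat Q(a_i,d)-\lambda d(i)|\le\zeta/2$ for all $d\in\mathcal D$. Record $(I,(a_i)_{i\in I})$.
3. For every other $i\notin U$, choose a violating $d\in\mathcal D$ and subtract $\frac{\zeta}{32s}\operatorname{sign}\big(\hat Q(a_i,d)-\lambda d(i)\big)\,d$ from $a_i$.

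> **Algorithm 2**
>
> **Step 1 (graph):** Let $\hat\Sigma$ be the sample covariance of the first part. Start with singleton blocks. Always use coordinates within each block that make its diagonal block of $\hat\Sigma$ the identity.
>
> For each coordinate $i$, regress it on the others by up to $\lceil4s^2/\eta^2\rceil$ steps of orthogonal matching pursuit. Let $V$ be the union of the blocks containing $i$ or a selected coordinate. If two blocks $a,b\subseteq V$ satisfy $\min_{F\in\mathcal F(\hat\Sigma_{VV})}F_{ab}>-1/2$, merge them. Discard the merged block if its size exceeds $s$, and restart the scan. Stop when a full scan produces no merge. Use the resulting coordinates from now on.
>
> **Step 2 (square-root pilot):** On the second part $(X_1,y_1)$, of size $n_1$, minimize $\|y_1-X_1x\|_2/\sqrt{n_1}+\mu\|x\|_1$ with $\mu=8\sqrt{\log p/n_1}$. Let $\beta^0$ keep the $s$ entries of largest magnitude, and put $U_0=\operatorname{supp}(\beta^0)$.
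>
> **Step 3 (screening):** For $k=0,\dots,r-1$, run Filters$(U_k,\lambda_k)$ and draw $\lceil2\log_2p\rceil$ of its records independently and uniformly. On a fresh batch $(X',y')$ of the fourth part, compute for each drawn record
> $$t_i=\frac{(X'a_i)^\top(y'-X'\beta^0)}{n'\lambda_k},\qquad i\in I.$$
> From each record select the $\lceil gs\rceil$ indices with largest $|t_i|$, or all of $I$ if it is smaller. Add these indices to $U_k$ to obtain $U_{k+1}$.
>
> **Step 4 (refit):** Fit least squares on $U_r$ with the last batch. Return the fit in the original coordinates.

## 4 Conclusion

A bound on one canonical correlation is enough for near-minimax sparse prediction in polynomial time. The neighborhood assumption of graph-based regression, even in a much weaker form, makes a compatibility condition unnecessary.

Two questions remain open. We do not know whether the factor $s^{o(1)}$ can be removed. For unknown $\Sigma$, our sample size is quasi-polynomial in $s$, while the available lower bounds are quadratic. The results are theoretical, and the algorithms have not been optimized or tested for practical use.

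## Appendix: Proofs

### A.1 Proof of Lemma 2.1

(a) Expanding $\|u_S-u_{S^c}\|_\Sigma^2\le\kappa\|u_S+u_{S^c}\|_\Sigma^2$ gives

$$-2u_S^\top\Sigma u_{S^c}\le\rho\big(\|u_S\|_\Sigma^2+\|u_{S^c}\|_\Sigma^2\big).$$

Optimizing over the scale and sign of $u_S$ shows that this is equivalent to the assumption.

(b) Sums and positive multiples are immediate. Conjugating the defining inequality by $\chi$ gives $A\preceq\kappa\chi A\chi$. Inverting this gives $\chi A^{-1}\chi\preceq\kappa A^{-1}$. Finally, the Schur product theorem gives $\chi(A\circ B)\chi=(\chi A\chi)\circ B\preceq\kappa A\circ B$.

(c) The first two bounds follow from $x_S=(x+\chi x)/2$ and $x_{S^c}=(x-\chi x)/2$. The matrix $A^{1/2}D_{1_S}A^{-1/2}$ thus has norm at most $\sqrt\kappa$ and rank at most $s$. Its squared Frobenius norm is $\langle A,A^{-1}\rangle_S$. ∎

### A.2 Proof of Theorem 2.1

**The chain of norms.** By Lemma 2.1(b) and induction, all the matrices in (2) are admissible. For $k<r$ we also have $A_{k+1}\preceq A_k\preceq\Sigma$ and $A_{k+1}\preceq\theta_kW_k$.

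The key estimate follows from the commutativity of the Hadamard product and Lemma 2.1(c):

$$\langle A_k\circ G_k,\Omega\rangle_S=\big\langle A_k\circ\Omega,\,(A_k\circ\Omega)^{-1}\big\rangle_S\le\kappa s.$$

Hence $\langle W_k,\Omega\rangle_S\le2\kappa s$, and so $\langle A_{k+1},\Omega\rangle_S\le2\kappa s\theta_k=d_{k+1}$. Including the case $k=0$, we have

$$\|1_S\|_{A_k\circ\Omega}^2\le d_k,\qquad0\le k\le r.\tag{5}$$

**The noise.** We use Tropp (2012, Theorem 1.5). If $Z$ is a $p\times p$ matrix with centered jointly Gaussian entries, and $\|\mathbb EZZ^\top\|\le\nu^2$ and $\|\mathbb EZ^\top Z\|\le\nu^2$, then

$$\mathbb P(\|Z\|\ge t)\le2pe^{-t^2/(2\nu^2)}.$$

For $k<r$, the vector $z=A_k\gamma$ has covariance at most $\nu^2A_k\Omega A_k\preceq\nu^2A_k$. Put $Z_k=W_k^{-1/2}D_zG_k^{1/2}$. Since $A_k\circ G_k\preceq W_k$ and $W_k^{-1}\preceq\Omega$,

$$\mathbb EZ_kZ_k^\top\preceq\nu^2W_k^{-1/2}(A_k\circ G_k)W_k^{-1/2}\preceq\nu^2I,$$

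$$\mathbb EZ_k^\top Z_k\preceq\nu^2G_k^{1/2}(A_k\circ\Omega)G_k^{1/2}=\nu^2I.$$

With probability at least $1-1/p$, we therefore have $\|\gamma\|_\Sigma^2\le16\nu^2p$ and $\|Z_k\|\le4\nu\sqrt{\log p}$ for all $k<r$. Since $z^\top(f\circ c)=c^\top D_zf$, definition (3) then gives

$$|\gamma^\top A_kx|\le4\nu\sqrt{\log p}\,\|x\|_{(k)}\qquad\text{for all }x.\tag{6}$$

The rest of the proof is deterministic on this event.

**One level.** We claim that if $\|v-\beta^*\|_{A_{k+1}}\le R$ before level $k$, then the updated $v$ and $R$ satisfy $\|v-\beta^*\|_{A_k}\le R$.

By (5) and Lemma 2.1(c), the vector $1_S$ satisfies (4), so a multiplier exists. For any multiplier $f$, put $x_1=-v_{S^c}$ and $x_2=\beta^*-f\circ v$. Checking the coordinates in $S$ and $S^c$ separately gives

$$\beta^*-f\circ v=f\circ x_1+1_S\circ x_2.\tag{7}$$

Lemma 2.1(c) and the last constraint in (4) give

$$\|x_1\|_{A_{k+1}}+\|x_2\|_{A_{k+1}}\le\sqrt\kappa R+(1+\sqrt\kappa)R\le3\sqrt\kappa R.\tag{8}$$

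Suppose first that $k=r$, so that $A_{k+1}=\Sigma$. Since $xx^\top\preceq\|x\|_\Sigma^2\Omega$, we have $\|h\circ x\|_{A_r}\le\|h\|_{A_r\circ\Omega}\|x\|_\Sigma$ for all $h$ and $x$. Then (4), (5), (7) and (8) give $\|\beta^*-f\circ v\|_{A_r}\le3\sqrt{\kappa d_r}R$, as claimed.

Now let $k<r$. The parallel sum in (2) satisfies

$$\|x\|_{A_{k+1}}^2=\min_{x=a+c}\big(\|a\|_{A_k}^2+\theta_k\|c\|_{W_k}^2\big).$$

Split $x_i=a_i+c_i$ in this way for $i=1,2$, and put $x^\circ=f\circ v+f\circ c_1+1_S\circ c_2$. By (3), (4), (5) and (8),

$$\|x^\circ-f\circ v\|_{(k)}\le\sqrt{d_k/\theta_k}\cdot3\sqrt\kappa R=3\kappa\sqrt{2sg}\,R.$$

So $x^\circ$ is feasible in Step 2. By (7), $\beta^*-x^\circ=f\circ a_1+1_S\circ a_2$. Multiplication by $f$ or by $1_S$ has norm at most $\sqrt\kappa$ for $\|\cdot\|_{A_k}$. Hence $\|\beta^*-x^\circ\|_{A_k}\le3\kappa R$.

Let $v'$ be the minimizer in Step 2. Expanding $\|v'-b\|_{A_k}^2\le\|x^\circ-b\|_{A_k}^2$ and using (6),

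$$\begin{aligned}\|v'-\beta^*\|_{A_k}^2&\le\|x^\circ-\beta^*\|_{A_k}^2+2\gamma^\top A_k(v'-x^\circ)\\&\le9\kappa^2R^2+48\kappa R\nu\sqrt{2sg\log p}\\&\le10\kappa^2R^2+1152\,sg\nu^2\log p.\end{aligned}$$

This proves the claim.

**Contraction.** Since $A_0=A_{r+1}=\Sigma$, the claim applies throughout the algorithm. The choice of $g$ gives $(10\kappa^2)^r\cdot9\kappa d_r=1/2$. One pass through Steps 1 and 2 therefore replaces $R^2$ by at most $R^2/2+\Delta$, where

$$\Delta=1280(10\kappa^2)^{r-1}sg\nu^2\log p\le C(10\kappa^2)^{r+1}s^{1+1/r}\nu^2\log p.$$

After $\lceil\log_2p\rceil$ passes, $R^2\le16\nu^2+2\Delta$. For the stated choice of $r$, we have $(r+1)\ell+(\log s)/r\le2\ell+2\sqrt{\ell\log s}$. ∎

### A.3 Proof of Corollary 2.1

(a) The least squares estimator $b$ is distributed as $N(\beta^*,\sigma^2\Omega/n)$. The residual variance estimate $\hat\sigma^2$ is independent of $b$ and lies in $[\sigma^2/2,2\sigma^2]$ with probability at least $1-1/p$. Apply Theorem 2.1 with $\nu^2=2\hat\sigma^2/n$.

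(b) Take $b=\Omega X^\top y/n$ and $\nu=\|y\|_2/n$. Condition on $\xi$ and $z=X\beta^*$. If $\beta^*\ne0$, then

$$X=z(\Sigma\beta^*)^\top/\|\beta^*\|_\Sigma^2+\tilde X,$$

where the rows of $\tilde X$ are independent centered Gaussian vectors with covariance at most $\Sigma$. Thus $b=c\beta^*+\gamma$, with $c=z^\top y/(n\|\beta^*\|_\Sigma^2)$ and $\gamma$ as in Theorem 2.1. Apply that theorem to the vector $c\beta^*$.

With probability at least $1-C/p$, Gaussian and chi-square tail bounds give

$$(c-1)^2\|\beta^*\|_\Sigma^2\le C(\bar\sigma^2+\|\beta^*\|_\Sigma^2)\frac{\log p}{n},\qquad\nu^2\le\frac{C(\bar\sigma^2+\|\beta^*\|_\Sigma^2)}{n}.$$

The result follows. If $\beta^*=0$, Theorem 2.1 applies directly. ∎

### A.4 Proof of Theorem 2.2

**Scaling.** Minimize $\log\det(\Gamma+D)-\frac12\log\det D$ over block-diagonal $D\succ0$. Up to a constant, this function is $\sum_j\log(\mu_j^{1/2}+\mu_j^{-1/2})$, where the $\mu_j$ are the eigenvalues of $\Gamma^{-1}D$. A minimizer therefore exists.

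Put $H=D^{-1/2}\Gamma D^{-1/2}$ at the minimizer. The first-order condition says that every diagonal block of $(I+H)^{-1}$ equals $I/2$. Since $D$ is block diagonal, $\mathcal F(H)=\mathcal F(\Gamma)$.

Set $T=\lceil80\log s\rceil$ and $\varepsilon=1/(9\ell\sqrt T)$. Fix $t\in\{\varepsilon,-\varepsilon\}$, and put

$$M=H^t,\qquad w_{ab}=\|M_{ab}\|_F^2,\qquad\pi_a=\sum_bw_{ab}.$$

**Relaxed cuts have small boundary at every block.** Let $F\in\mathcal F(H)$ be the Gram matrix of unit vectors $u_a$. Let $P_a$ be the coordinate projection on block $a$. Define the isometry $Jx=\sum_aP_ax\otimes u_a$, which satisfies $J^\top(A\otimes I)J=A\circ F$ for every $A$.

Consider the entire function $\Phi(z)=(H^z\otimes I)JH^{-z}$. It has norm 1 on $\operatorname{Re}z=0$. By (1), it has norm at most $\sqrt{3\kappa}$ on $\operatorname{Re}z=\pm1/2$. The three-lines theorem gives

$$\|\Phi(z)\|\le(3\kappa)^{|\operatorname{Re}z|}\le2\qquad\text{for }|z|\le1/(2\ell).$$

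Schwarz's lemma then gives $\|\Phi(t)-J\|\le6\ell\varepsilon$. Moreover,

$$(\Phi(t)-J)MP_a=\sum_bP_bMP_a\otimes(u_a-u_b).$$

Taking squared Frobenius norms yields

$$\sum_b\frac{w_{ab}}{\pi_a}(1-F_{ab})\le18\ell^2\varepsilon^2\le\frac1{4T}\qquad\text{for every }a.\tag{9}$$

**Entropy.** Let $(Y_j)$ be the stationary Markov chain on blocks with transition probabilities $w_{ab}/\pi_a$ and stationary law proportional to $\pi$.

For $a\ne b$, choose $F$ with $F_{ab}\le0$ and put $\phi(c)=F_{ac}\in[-1,1]$. Then $\phi(a)-\phi(b)\ge1$. By the triangle constraints in (1) and by (9), one step from any state changes $\phi$ by at most $1/(4T)$ in expected absolute value. So for $1\le j\le T$, the $j$-step law from $a$ and the $(j-1)$-step law from $b$ are at $\ell_1$ distance at least $1/2$.

Write $\mathsf H$ for Shannon entropy. Stationarity, the Markov property and Pinsker's inequality give

$$\mathsf H(Y_j\mid Y_0)-\mathsf H(Y_{j-1}\mid Y_0)=\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_j\mid Y_1)\,\|\,\mathcal L(Y_j\mid Y_0)\big)\ge\tfrac18\mathbb P(Y_0\ne Y_1).$$

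The sum of the left side over $j\le T$ is at most $\log s$. Hence $\mathbb P(Y_0\ne Y_1)\le1/10$, which means

$$\sum_a\|M_{aa}\|_F^2\ge0.9\operatorname{tr}M^2.\tag{10}$$

**The spectrum.** Let $x$ be a unit vector supported in one block. Under the spectral measure of $H$ at $x$, the function $1/(1+\lambda)$ has mean $1/2$. By Markov's inequality, each of the events $\{\lambda>3\}$ and $\{\lambda<1/3\}$ has probability at most $2/3$. The Cauchy–Schwarz inequality gives

$$x^\top Mx\le2+\sqrt{\tfrac23\,x^\top M^2x}.$$

Let $x$ run over orthonormal eigenbases of the blocks $M_{aa}$. By (10) and Minkowski's inequality,

$$\sqrt{0.9\operatorname{tr}M^2}\le2\sqrt s+\sqrt{\tfrac23\operatorname{tr}M^2},$$

so $\operatorname{tr}M^2\le256s$.

This holds for both signs of $t$. The eigenvalues of $H$ therefore lie in $[N_0^{-1/2},N_0^{1/2}]$, that is, $N_0^{-1/2}D\preceq\Gamma\preceq N_0^{1/2}D$. Taking diagonal blocks in the upper bound gives $D\succeq N_0^{-1/2}I$. The lower bound then gives $\Gamma\succeq I/N_0$. ∎

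### A.5 Proof of Theorem 2.3

Condition on $\xi$ throughout. We may assume $n\ge N^{C}\log p$ for a large enough $C$. Note that $s\le N$.

**Step 1 produces a compatibility condition.** By the usual singular value bounds for Gaussian matrices and a union bound, with probability at least $1-1/p$,

$$\tfrac12\Sigma_{VV}\preceq\hat\Sigma_{VV}\preceq\tfrac32\Sigma_{VV}\qquad\text{whenever }|V|\le s(\lceil4s^2/\eta^2\rceil+1).$$

For unions of blocks, these inequalities are invariant under changes of coordinates within blocks. Each such $\hat\Sigma_{VV}$ is admissible with $3\kappa$ in place of $\kappa$.

By induction, every block lies in $S$ or in $S^c$. Indeed, suppose this holds before a merge, and give the blocks signs $\chi_a$ accordingly. Then $F_{ab}=\chi_a\chi_b$ satisfies (1), so blocks on opposite sides are not merged. It follows that discarded blocks lie in $S^c$, and that all changes of coordinates preserve Assumption 2.1. There are fewer than $p$ merges.

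We claim that $\hat\Sigma_{SS}\succeq\frac{\eta}{4s}I$ at termination. Otherwise there are $i\in S$ and $v$ supported on $S$ with $v_i=\|v\|_\infty=1$ and $\|v\|_{\hat\Sigma}^2\le\eta/4$. In the matching pursuit for $i$, let $w$ be the coefficient vector of the current residual, so that $w_i=1$. Orthogonality of the residual gives

$$\|w\|_{\hat\Sigma}^2=(\hat\Sigma w)_i\le\|w\|_{\hat\Sigma}\frac{\sqrt\eta}{2}+s\max_{j\ne i}|(\hat\Sigma w)_j|.$$

While $\|w\|_{\hat\Sigma}^2\ge\eta$, the maximum is at least $\eta/(2s)$, and the next step lowers $\|w\|_{\hat\Sigma}^2$ by at least $\eta^2/(4s^2)$. The final $w$ thus has $\|w\|_{\hat\Sigma}^2<\eta$. By Lemma 2.1(c), $\|w_S\|_{\hat\Sigma}^2\le3\kappa\eta<1/N_0$, while $\|w_S\|_2\ge1$.

Put $\Gamma=\hat\Sigma_{VV}$, and let $\Gamma'$ be its principal submatrix on $V\cap S$. By Theorem 2.2, two distinct blocks $a,b\subseteq V\cap S$ have $F_{ab}>0$ for all $F\in\mathcal F(\Gamma')$.

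Every $F\in\mathcal F(\Gamma)$ restricts to a member $F'$ of $\mathcal F(\Gamma')$. Only the last constraint in (1) needs proof. For $B\succeq0$, we have $B\oplus0\preceq\Gamma^{-1}$ if and only if $B\preceq\Gamma'^{-1}$. Hence

$$(\Gamma'^{-1}\circ F')\oplus0\preceq\Gamma^{-1}\circ F\preceq3\kappa\Gamma^{-1},$$

and the same equivalence gives $\Gamma'^{-1}\circ F'\preceq3\kappa\Gamma'^{-1}$. So $a$ and $b$ would have been merged, which is a contradiction.

In the new coordinates, the claim and Lemma 2.1(c) give

$$\max_j\Sigma_{jj}\le2,\qquad\|x_S\|_2^2\le N\|x\|_\Sigma^2\quad\text{for all }x.\tag{11}$$

The change of coordinates preserves the prediction loss. We condition on the first part of the sample from now on.

**Step 2 removes the dependence on signal size.** Raskutti et al. (2010, Theorem 1) show that, with probability at least $1-Ce^{-n_1/C}$, every $x$ satisfies

$$\frac{\|X_1x\|_2}{\sqrt{n_1}}\ge\frac14\|x\|_\Sigma-9\sqrt{\max_j\Sigma_{jj}\,\frac{\log p}{n_1}}\;\|x\|_1.\tag{12}$$

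Let $\xi_1$ be the noise in the second part, and put $\sigma_1=\|\xi_1\|_2/\sqrt{n_1}\le2\bar\sigma$. With probability at least $1-C/p$, we also have $\|X_1^\top\xi_1\|_\infty\le\mu n_1\sigma_1/2$.

Let $\delta$ be the error of the square-root lasso, and put $q=\|X_1\delta\|_2/\sqrt{n_1}$. Optimality and convexity of the loss give

$$-\tfrac\mu2\|\delta\|_1\le\frac{\|\xi_1-X_1\delta\|_2}{\sqrt{n_1}}-\sigma_1\le\mu(\|\delta_S\|_1-\|\delta_{S^c}\|_1).$$

By (11), it follows that $\|\delta\|_1\le4\|\delta_S\|_1\le4N\|\delta\|_\Sigma$. Then (12) gives $\|\delta\|_1\le32Nq$. Squaring $\|\xi_1-X_1\delta\|_2/\sqrt{n_1}\le\sigma_1+\mu\|\delta\|_1$ gives

$$q^2\le3\mu\sigma_1\|\delta\|_1+\mu^2\|\delta\|_1^2\le96N\mu\sigma_1q+q^2/4.$$

Therefore $\|\delta\|_1\le CN^2\bar\sigma\sqrt{\log p/n}$.

Keeping the $s$ largest entries at most doubles the $\ell_1$ error. Put $\beta=\beta^*-\beta^0$ and $\tau=C(r+1)\bar\sigma\sqrt{\log p/n}$, with $C$ large. Then

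$$\operatorname{supp}(\beta)\subseteq S\cup U_0,\qquad\|\beta\|_1\le N^2\tau,\qquad\|\beta\|_\Sigma\le\bar\sigma.\tag{13}$$

**The subroutine produces consistent filters.** Consider a call with $N^{-4}\le\lambda\le2s$. For $i\notin U$, define $\psi_i(a)=Q(a,a)-2\lambda a(i)$. Since $Q(a,a)\ge\lambda a(i)^2$, we have $\psi_i\ge-\lambda$. For the same reason, $\psi_i(a)\le0$ implies $Q(a,a)\le4\lambda$.

As long as every $\psi_i(a_i)\le0$, each $d\in\mathcal D$ has $Q(d,d)\le8s$. Each round uses a fresh batch. Bernstein's inequality and a union bound therefore give $|\hat Q-Q|\le\zeta/4$ on $\mathcal D\times\mathcal D$ in all such rounds of all calls, with probability at least $1-1/p$. This needs at most $N^C\log p$ observations in total.

On this event, each update lowers $\psi_i(a_i)$ by at least

$$2\cdot\frac{\zeta}{32s}\cdot\frac\zeta4-8s\Big(\frac\zeta{32s}\Big)^2=\frac{\zeta^2}{128s}.$$

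So $\psi_i(a_i)\le0$ throughout, and each $a_i$ is updated at most $256s^2/\zeta^2$ times. At least half of the records thus have $S\setminus U\subseteq I$. With probability at least $1-r/p^2$, such a record is drawn in every call. It satisfies

$$\|a_i\|_\Sigma^2\le4\lambda,\qquad|Q(a_i,d)-\lambda d(i)|\le\zeta\qquad(i\in I,\ d\in\mathcal D).\tag{14}$$

**Step 3 raises the penalty by $g$ at a cost of order $\kappa$.** Define

$$E_k=\min_{\operatorname{supp}(e)\subseteq S}\big\{\|e\|_\Sigma^2+\lambda_k\|(\beta-e)_{U_k^c}\|_2^2\big\}.$$

Taking $e=0$ gives $E_0\le\tau^2$. We show that

$$E_{k+1}\le6\kappa E_k+35\kappa gs\tau^2.\tag{15}$$

Write $U=U_k$ and $\lambda=\lambda_k$. Take a drawn record with $S\setminus U\subseteq I$, and put

$$z=\sum_{j\in S\setminus U}\beta_ja_j,\qquad w=\beta-z,\qquad\Psi(v)=\|v-\beta\|_\Sigma^2+\lambda\|v_{U^c}\|_2^2.$$

First we bound $\Psi(w)$. Let $e$ attain $E_k$, and put $h=z-e$. Then

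$$E_k=\Psi(w+h)=\Psi(w)+Q(h,h)+2\sum_{j\in S\setminus U}\beta_j\big(\lambda h(j)-Q(a_j,h)\big).$$

The vector $h$ is a combination of members of $\mathcal D$ whose coefficients have $\ell_1$ norm at most $\|\beta\|_1+\|e\|_1$. By (11), $\|e\|_1\le N\sqrt{E_k}$. Hence (13) and (14) give

$$\Psi(w)\le E_k+2\zeta N^2\tau\big(N^2\tau+N\sqrt{E_k}\big)\le2E_k+\tau^2.\tag{16}$$

Next we show that $t_i$ estimates $w_i$. By (14) and the symmetry of $Q$, we have $\lambda|a_i(j)-a_j(i)|\le2\zeta$ for $i,j\in I$. Also,

$$a_i^\top\Sigma\beta=Q(a_i,\beta)-\lambda\sum_{j\in S\setminus U}\beta_ja_i(j).$$

It follows that, for $i\in I$,

$$|a_i^\top\Sigma\beta/\lambda-w_i|\le3\zeta\|\beta\|_1/\lambda\le\tau/\sqrt\lambda.$$

The batch $X'$ is independent of $a_i$ and $\beta$. By Bernstein's inequality and the Gaussian tail bound, with probability at least $1-C/p$,

$$\Big|t_i-\frac{a_i^\top\Sigma\beta}{\lambda}\Big|\le\frac{C\|a_i\|_\Sigma}{\lambda}\Big(\|\beta\|_\Sigma+\frac{\|\xi\|_2}{\sqrt{n'}}\Big)\sqrt{\frac{\log p}{n'}}\le\frac\tau{\sqrt\lambda}$$

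simultaneously over all stages, drawn records and indices. Thus $|t_i-w_i|\le2\tau/\sqrt\lambda$ on $I$.

Any $i\in S\setminus U_{k+1}$ has $|t_i|\le|t_j|$ for at least $gs$ selected indices $j\notin U$. Therefore

$$|w_i|\le\frac{\|w_{U^c}\|_2}{\sqrt{gs}}+\frac{4\tau}{\sqrt\lambda},\qquad\text{and so}\qquad g\lambda\|w_{S\setminus U_{k+1}}\|_2^2\le2\Psi(w)+32gs\tau^2.$$

Now use $e=z_S$ in the definition of $E_{k+1}$. We have $(\beta-z_S)_{U_{k+1}^c}=w_{S\setminus U_{k+1}}$, and Lemma 2.1(c) gives $\|z_S\|_\Sigma^2\le\kappa\Psi(w)$. Together with (16), this proves (15). Iterating,

$$E_r\le8(6\kappa)^rgs\tau^2\le\exp(C\ell\log^{3/4}s)\,\bar\sigma^2s\log p/n.\tag{17}$$

**Step 4.** Put $U=U_r$, and let $e$ attain $E_r$. The vector $(\beta-e)_{U^c}$ is $s$-sparse. By (11) and $\lambda_r\ge2s$,

$$\|(\beta-e)_{U^c}\|_\Sigma^2\le\lambda_r\|(\beta-e)_{U^c}\|_2^2.$$

So $\beta^0+(\beta-e)_U$ is supported on $U$ and lies within squared $\Sigma$-distance $2E_r$ of $\beta^*$. The $\Sigma$-projection $\beta^\circ$ of $\beta^*$ onto vectors supported on $U$ therefore satisfies $\|\beta^*-\beta^\circ\|_\Sigma^2\le2E_r$.

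On the last batch, put $\omega=y'-X'\beta^\circ$ and $Z=X'_U\Sigma_{UU}^{-1/2}$. The matrix $Z$ has independent standard Gaussian entries and is independent of $\omega$. By construction,

$$|U|\le\exp(C\ell\log^{3/4}s)\,s\log p,\qquad n'\ge C(|U|+\log p).$$

With probability at least $1-C/p$,

$$Z^\top Z\succeq\frac{n'}4I,\qquad\|Z^\top\omega\|_2^2\le C\|\omega\|_2^2(|U|+\log p),\qquad\|\omega\|_2^2\le C(n'E_r+n\bar\sigma^2).$$

Consequently,

$$\|\hat\beta-\beta^*\|_\Sigma^2\le2E_r+\|(Z^\top Z)^{-1}Z^\top\omega\|_2^2\le CE_r+C(r+1)^2\bar\sigma^2\frac{|U|+\log p}{n}.$$

The theorem follows from (17) and the bound on $|U|$. All loop lengths and program sizes are polynomial in $p$ and $N\le n$. ∎
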